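\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Arbitrage Pricing without Moments:\\ Theory and Tests for Conditional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an arbitrage pricing theorem that assumes no moments, symmetry or tail shape. Arbitrage means that factor-neutral portfolios earn a profit with probability arbitrarily close to one. For weakly dependent idiosyncratic returns, its absence is equivalent to the summability of an explicit functional of the assets' quantile alphas. Under independence, the same functional gives the logarithm of the smallest probability of not profiting, up to universal constants and the logarithm of the number of factors. When loadings are linear in known functions of characteristics, we test a lower bound on that probability. The test is conservative but valid in finite samples, with latent factors of any strength. If returns are independent, and identically distributed within finitely many large groups, it has power uniformly over their distributions. A nonzero median alpha is neither necessary nor sufficient for arbitrage.
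\end{abstract}

\section{Introduction}

Conditional factor models are used to decide whether characteristics predict returns through risk or through mispricing (Kelly, Pruitt and Su, 2019; Chen, Roussanov and Wang, 2021). Because individual stock returns have heavy tails, Chen (2022) replaces least squares by quantile regression. That paper interprets the median intercept as mispricing when errors are symmetric, and rejects a zero intercept for US stocks at every quantile it examines. The economic reason to care about an intercept, however, is the arbitrage pricing theory (APT) of Ross (1976), which concerns means and variances. Two questions arise once moments are given up. What does the absence of arbitrage imply for conditional quantiles? And can the implication be tested?

We answer both questions for the model
\begin{equation}\label{model}
y_{it}=\beta(z_{it})'f_t+u_{it},
\end{equation}
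with excess returns $y_{it}$, characteristics $z_{it}$ and $K$ latent factors $f_t$. The term $u_{it}$ contains both the pricing error and the idiosyncratic shock. Its distribution is arbitrary and may differ across assets and dates. Fix a date, drop $t$, and write $\beta_i=\beta(z_i)$. Let $\pi$ be the infimum, over portfolios with no factor exposure, of the probability of not making a profit. Asymptotic arbitrage means $\pi=0$.

Our first result is a pricing theorem. For risk premia $\lambda\in\R^K$, let $\alpha_i(\tau)$ be the $\tau$th quantile of $u_i-\beta_i'\lambda$. Under a weak dependence condition, $\pi>0$ if and only if, for some $\lambda$ and some $L<\infty$,
\begin{equation}\label{crit}
\sum_i\ \sup_{w\in\R}\left\{-\log\int_0^1\min\{e^{-w\alpha_i(\tau)},e^{L}\}\,d\tau\right\}<\infty .
\end{equation}
The dependence condition covers Gaussian copulas with eigenvalues bounded above and away from zero, and leaves the marginals unrestricted. Under independence, we also bound $\log(1/\pi)$ on both sides in terms of the sum, with constants free of the number of assets and of their distributions. In location-scale models with shocks unbounded in both directions, \eqref{crit} reduces to Ross's square-summability condition when the variance is finite. With Cauchy shocks it only requires standardized alphas to be bounded.

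Our second result is a test of $\pi\ge\pi_0$ at every date, for a given $\pi_0>0$. It requires loadings that are linear in known functions of the characteristics, and a known bound on the cross-sectional dependence. It controls size for every sample size, without moments and without conditions on factor strength or temporal dependence. The same holds, with a larger critical value, for a standard heteroskedasticity-robust least squares statistic. The no-arbitrage hypothesis thus supplies the tail bound that moment assumptions usually provide. For independent returns that are identically distributed within large characteristic groups, the test detects every market in which $\log(1/\pi)$ is large on average under all candidate loadings. The detection threshold depends on neither the return distributions nor the number of assets.

Most pricing results of this kind assume finite variances (Huberman, 1982; Chamberlain and Rothschild, 1983). Reisman (1988) works in general normed spaces, and Gamrowski and Rachev (1994) treat stable laws. Kabanov and Kramkov (1998) study a narrower notion of arbitrage in which losses are bounded. Closest to our notion are Carassus and R\'asonyi (2020). They bound portfolio loss probabilities from below for independent shocks, under square-summable alphas and uniform moment conditions. We know of no earlier necessary and sufficient condition for arbitrary marginals. Existing robust tests, such as those of Chen (2022) and Zhao and Wang (2026), concern a location parameter, which need not reflect arbitrage.

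Several of our tools have precedents. Exponential performance indices and exponential tilting appear in Stutzer (2000) and Kitamura and Stutzer (1997). Kesten and Maller (1994) determine when a random walk is positive with probability tending to one. Hahn and Klass (1997) and Klass and Nowicki (2010) approximate the tails of a single independent sum by truncated moment generating functions. Our criterion covers all hedged portfolios at once, is additive over assets, and allows dependence. Moment-free bounds for $t$-statistics are known under symmetry (Efron, 1969) and for i.i.d.\ sequences whose $t$-statistics are tight (Gin\'e, G\"otze and Mason, 1997). Inference from the signs of block statistics is used by Kuchibhotla, Balakrishnan and Wasserman (2024).

Section 2 defines the measure of mispricing, Section 3 gives the pricing results, Section 4 develops the test, and Section 5 concludes. All proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm, $\sigma_k(\cdot)$ for the $k$th largest singular value, and $\Phi$ for the standard normal distribution function.

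\section{A Measure of Mispricing}

In this section and the next, there is one date and a finite or countable set of assets. Probabilities are conditional on the investor's information, so the $\beta_i$ are nonrandom. A portfolio is a vector $w$ with finitely many nonzero entries. It is \emph{hedged} if its exposure $b(w)=\sum_iw_i\beta_i$ is zero, in which case it pays $w'u$. Define
\[
\pi=\inf\{P(w'u\le0):\ b(w)=0\}.
\]
By rescaling, $\pi=0$ exactly when some sequence of hedged payoffs tends to $+\infty$ in probability. In a Gaussian market whose hedged portfolios have maximal Sharpe ratio $s$, we have $\pi=\Phi(-s)$. Hence $\log(1/\pi)$ is a moment-free counterpart of $s^2/2$.

For $L\ge0$ and a real random variable $X$, let
\[
\psi_L(x)=\min\{e^{-x},e^L\},\qquad h_L(X)=\sup_{w\in\R}\{-\log E\psi_L(wX)\}\in[0,\infty].
\]
This is the largest certainty equivalent that an investor with exponential utility obtains from $X$ when losses beyond $L$ are forgiven. It is invariant to rescaling $X$. Without the cap, it equals half the squared Sharpe ratio for normal $X$. Letting $w\to\pm\infty$ shows that
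\begin{equation}\label{single}
h_L(X)\ge-L-\log\min\{P(X\le0),P(X\ge0)\}.
\end{equation}
The $i$th term of \eqref{crit} is $h_L(u_i-\beta_i'\lambda)$. We measure total mispricing by
\[
\A=\inf_{\lambda\in\R^K,\ L\ge0}\Big\{L+\sum_ih_L(u_i-\beta_i'\lambda)\Big\}.
\]
It depends only on the loadings and the quantile functions of the individual $u_i$.

\begin{rem}
By Chebyshev's inequality, unbounded Sharpe ratios of hedged portfolios imply $\pi=0$. The converse can fail, because our definition also counts strategies whose losses are large but vanishingly rare.
\end{rem}

\begin{rem}
If $f$ is independent of $u$ and has full support, nothing is lost by considering only hedged portfolios. Suppose $\pi>0$ and take $\lambda$ from Lemma \ref{helly}. Every portfolio then satisfies
\[
P(w'y\le0)\ge P\{b(w)'(f+\lambda)\le0\}\,\pi/(K+1).
\]
The first factor is at least the smallest orthant probability of $f+\lambda$.
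\end{rem}

\section{Pricing Analysis}

We first state the general theorem and then evaluate it in location-scale models.

\subsection{A Necessary and Sufficient Condition}

Covariances need not exist, so we restrict dependence through H\"older-type inequalities.

\begin{ass}[Cross-sectional dependence]\label{dep}
There is $\kappa\ge1$ with the following property. Let $A_1,\dots,A_k$ be disjoint finite sets of assets, and let $g_j$ be a bounded nonnegative function of $(u_i)_{i\in A_j}$. Then
\[
\text{(i) } E\prod_jg_j\le\prod_j(Eg_j^{\kappa})^{1/\kappa};\qquad
\text{(ii) } E\prod_jg_j\ge\prod_j(Eg_j^{1/\kappa})^{\kappa}.
\]
\end{ass}

Independence gives $\kappa=1$. Suppose instead that each $u_i$ is a function of one coordinate of a Gaussian vector whose finite covariance submatrices have eigenvalues in $[a,b]\subset(0,\infty)$. Then both parts hold with $\kappa=b/a$ (Chen, Dafnis and Paouris, 2015, Theorem 1). This is an approximate factor structure imposed on normal scores. Part (i) also holds if the $u_i$ are functions of independent shocks, each affecting at most $\kappa$ assets (Finner, 1992).

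\begin{thm}\label{main}
Let the $u_i$ have arbitrary marginal distributions.

(A) Under Assumption \ref{dep}(i), $\A\le4\kappa\log\{3(K+1)/\pi\}$.

(B) Under Assumption \ref{dep}, $\pi>0$ if and only if $\A<\infty$, that is, if and only if \eqref{crit} holds for some $\lambda$ and $L$.

(C) If the $u_i$ are independent, then
\[
\tfrac14\A-\log\{3(K+1)\}\ \le\ \log(1/\pi)\ \le\ 27\A+38 .
\]
\end{thm}

Part (A) is the APT: without near-certain profits, there are risk premia under which total mispricing is bounded, however many assets are traded. Part (B) shows that no arbitrage imposes no further restriction. Part (C) extends, up to constants, the Gaussian identity between the maximal squared Sharpe ratio and the minimized sum of squared standardized alphas.

\begin{rem}
A term of order $\log(K+1)$ is necessary. Take $N=K+1\ge2$ assets whose hedged portfolios are the multiples of $(1,\dots,1)$. Let $u_i=\zeta_i-1/(2N)$ with independent Bernoulli$(1/N)$ variables $\zeta_i$, so that $\pi\ge1/4$. For any $\lambda$, we have $u_i-\beta_i'\lambda=\zeta_i-c_i$ with $\sum_ic_i=1/2$. Some $c_i$ is positive, and \eqref{single} gives $\A\ge\log N$.
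\end{rem}

\subsection{Location-Scale Models}

We say that $\xi$ has tail index $\gamma$ if $x^\gamma P(\xi>x)$ and $x^\gamma P(\xi<-x)$ are bounded above and away from zero for $x\ge1$.

\begin{thm}\label{ls}
Let Assumption \ref{dep} hold and $u_i=a_i+s_i\xi_i$ with $s_i>0$. Suppose each $\xi_i$ is distributed as $\xi$, which is unbounded in both directions. Put $x_i=(a_i-\beta_i'\lambda)/s_i$. Then $\pi>0$ if and only if, for some $\lambda$,

(i) $\sum_ix_i^2<\infty$, when $E\xi=0$ and $E\xi^2<\infty$;

(ii) $\sum_i|x_i|^{\gamma/(\gamma-1)}<\infty$, when $E\xi=0$ and $\xi$ has tail index $\gamma\in(1,2)$;

(iii) $\sup_i|x_i|<\infty$, when $\xi$ has tail index $\gamma\in(0,1)$, or is symmetric with tail index $1$.
\end{thm}

Case (i) recovers the classical condition. To see what the theorem says about median regression, let $a_i=a(z_i)$ and $s_i=s(z_i)$. Suppose the characteristics take finitely many values, each infinitely often, and $s(\cdot)$ is not in the span of $\beta(\cdot)$. In cases (i) and (ii), let $\xi$ have median $m\ne0$. Then $a=0$ gives a market without arbitrage whose median intercept $ms(\cdot)$ cannot be absorbed by risk premia. Conversely, $a=-ms$ gives a zero median intercept and an arbitrage. Symmetry does not by itself restore the link: with Cauchy errors, no choice of $a(\cdot)$ creates an arbitrage.

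\section{Inference}

We return to the panel \eqref{model}, with $N_t$ assets at dates $t=1,\dots,T$.

\subsection{A Test of No Arbitrage}

\begin{ass}[Panel structure]\label{panel}
(i) There is a filtration $(\F_t)$ such that $N_t$, the $z_{it}$ and all data from earlier dates are $\F_t$-measurable; (ii) $\beta(z)=B'\phi(z)$, where $\phi$ is a known $\R^p$-valued function and $B$ is an unknown nonrandom $p\times K$ matrix; (iii) given $\F_t$, the $u_{it}$ satisfy Assumption \ref{dep}(i) with a known $\kappa$.
\end{ass}

There is no rank condition, so $K$ need only be an upper bound on the number of factors. The econometrician need not observe $\F_t$. Volatility or tail factors, such as those of Chen (2022), are accommodated by including them in $\F_t$. If they are not known in advance, the hypothesis below refers to an investor who is told their values.

Let $\pi_t$ be the value of $\pi$ at date $t$ given $\F_t$. For a chosen $\pi_0\in(0,1)$, we test
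\[
\mathrm H_0:\ \pi_t\ge\pi_0\ \text{ almost surely for all }t\le T.
\]
This is a good-deal bound in the spirit of Cochrane and Sa\'a-Requejo (2000). For a level $\delta\in(0,1)$, set
\[
\eta=\frac{\pi_0}{K+1},\quad \ell=\log\frac{32p}{\eta},\quad M=\frac{32\kappa\ell}{\eta},\quad L=\log(1+M),\quad c=M\Big(3pT\ell+\log\frac1\delta\Big).
\]
Let $X_{it}(\theta)=\phi(z_{it})\{y_{it}-\phi(z_{it})'\theta\}$ be the least squares score. With $\Theta=(\theta_1,\dots,\theta_T)$, define
\[
W_t(\theta)=\sup_{v\in\R^p}\sum_i\{1-\psi_L(v'X_{it}(\theta))\},\qquad
\hat J=\inf_{\operatorname{rank}\Theta\le K}\ \sum_tW_t(\theta_t).
\]
Define $\hat J_{LS}$ in the same way, with $W_t$ replaced by
\[
R_t=\Big(\sum_iX_{it}\Big)'\Big(\sum_iX_{it}X_{it}'\Big)^{+}\Big(\sum_iX_{it}\Big),
\]
where $+$ denotes the Moore--Penrose inverse. This is a continuously updated GMM statistic for zero mean alphas (Hansen, Heaton and Yaron, 1996).

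\begin{thm}\label{size}
Under Assumption \ref{panel} and $\mathrm H_0$, for all $p$, $T$ and $N_1,\dots,N_T$,
\[
P(\hat J>c)\le\delta\qquad\text{and}\qquad P\{\hat J_{LS}>2(M+1)c\}\le\delta .
\]
\end{thm}

For fixed $K,\kappa,\pi_0,\delta$, the critical values are proportional to the number $pT$ of scores, up to logarithms of $p$. They do not depend on the number of assets. Bahadur and Savage (1956) show that a zero mean cannot be tested without tail restrictions. Their argument does not apply here, because $\mathrm H_0$ concerns probabilities.

\subsection{Power}

Here we treat the realized factors as given. For any $p\times K$ matrix $\tilde B$, let $\pi_t(\tilde B)$ be the infimum of $P(\sum_iw_iy_{it}\le0\mid\F_t)$ over portfolios with $\sum_iw_i\tilde B'\phi(z_{it})=0$.

\begin{thm}\label{power}
(A) Let Assumption \ref{panel}(i) hold, and let $\phi$ consist of the indicators of $p$ groups that partition the assets. Suppose that, given $\F_t$, the $y_{it}$ are independent across assets and identically distributed within groups. Suppose each group has at least $42c$ assets at each date. Then, whatever the return distributions,
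\[
P\Big(\hat J\le c\ \text{ and }\ \inf_{\tilde B}\sum_t\log\frac1{\pi_t(\tilde B)}>1200\,c\Big)\le\delta .
\]
(B) Let $N_t=N\to\infty$ with $p$, $T$ and $L$ fixed, and let $y_{it}=\phi(z_{it})'\theta_t^0+\varepsilon_{it}$, where $\Theta^0=(\theta_1^0,\dots,\theta_T^0)$ is nonrandom and may depend on $N$. For each $t$, let $(z_{it},\varepsilon_{it})$ be i.i.d.\ across $i$ from a fixed law. Suppose $\phi$ is bounded, $E\phi(z_{it})\phi(z_{it})'$ is nonsingular and $E\phi(z_{it})\varepsilon_{it}=0$. Suppose either $P(|\varepsilon_{it}|>x)=O(x^{-\rho})$ with $\rho\in(1,2)$, or $E\varepsilon_{it}^2<\infty$ and $\rho=2$. If $N^{1-1/\rho}\sigma_{K+1}(\Theta^0)\to\infty$, then $\hat J\to\infty$ in probability.
\end{thm}

Theorems \ref{size} and \ref{power}(A) show that, in grouped markets, one test separates the absence of arbitrage from near-certain profit, uniformly over distributions and large cross sections. The infimum over $\tilde B$ appears because the loadings are latent: any $\tilde B$ that removes the arbitrage is a valid explanation of the data.

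The rate in part (B) cannot be improved when $\pi_0$ is small. Consider cases (i) and (ii) of Theorem \ref{ls} with $N$ independent assets and $|x_i|\le N^{-(1-1/\rho)}$, where $\rho=2$ and $\rho=\gamma$, respectively. By \eqref{hup} below, $\A$ is bounded in $N$, so these markets satisfy $\mathrm H_0$ for a fixed $\pi_0>0$. For $\rho<2$, median regression can therefore detect alphas that are too small for any portfolio of the $N$ assets to turn into a near-certain profit.

\section{Conclusion}

Under weak cross-sectional dependence, the APT extends to arbitrary return distributions. Its content is condition \eqref{crit}, which involves the whole curve of quantile alphas. A quantitative version can be tested with latent factors and no moment conditions. Our critical values are conservative, and computing $\hat J$ is a nonconvex problem for which we give no algorithm. We report no simulations or empirical results.

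\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{main}}

\subsection{Main Argument}

\textbf{(A)} We may assume $\pi>0$. Put $\eta=\pi/(K+1)$, take $\lambda$ from Lemma \ref{helly}, and let $X_i=u_i-\beta_i'\lambda$. Set
\[
L=\log(16\kappa/\eta^2),\qquad H=\kappa\log(2/\eta)\le\kappa/\eta,\qquad D=(e^{L/2}-1)^2\ge9\kappa/\eta^2 .
\]
Take finitely many assets and weights such that $Z_i=\psi_L(w_iX_i)$ has $EZ_i\le1$. Only such weights matter in the definition of $h_L$. Let $I_i=-\log E\sqrt{Z_i}$ and $\tau_i=P(w_iX_i<-L)$. Markov's inequality gives $\tau_i\le e^{-L}\le1/D$. Moreover,
\begin{equation}\label{Itau}
I_i\ge1-E\sqrt{Z_i}=\tfrac12(1-EZ_i)+\tfrac12E(1-\sqrt{Z_i})^2\ge D\tau_i/2 .
\end{equation}
Let $A$ be a subset of these assets. If $\sum_Aw_iX_i\le0$ and no term is below $-L$, then $\prod_AZ_i\ge1$. Lemma \ref{helly}, Markov's inequality and Assumption \ref{dep}(i) yield
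\begin{equation}\label{chern}
\eta\le\sum_A\tau_i+E\prod_AZ_i^{1/(2\kappa)}\le\sum_A\tau_i+\exp\Big(-\frac1\kappa\sum_AI_i\Big).
\end{equation}
Suppose $\sum_iI_i>H$, and take a minimal $A$ with $\sum_AI_i>H$. Deleting one element leaves a sum of at most $H$, so \eqref{Itau} gives $\sum_A\tau_i\le(2H+1)/D\le\eta/3$. Then \eqref{chern} gives $\eta\le\eta/3+\eta/2$, which is false.

Hence $\sum_iI_i\le H$. Since $-\log EZ_i\le2I_i$, taking suprema gives $\sum_ih_L(X_i)\le2H$. Therefore
\[
\A\le L+2H\le\kappa\log(64/\eta^4)\le4\kappa\log(3/\eta).
\]

\medskip\noindent\textbf{(B)} Necessity follows from (A). For sufficiency, suppose $\sum_ih_L(u_i-\beta_i'\lambda)=H<\infty$. Fix a hedged portfolio and now let $X_i=w_i(u_i-\beta_i'\lambda)$. Its payoff is $S=\sum_iX_i$, and $\sum_ih_L(X_i)\le H$. Take $r,\bar X_i,m_i,q_i,\tau_0$ from Lemma \ref{floor}, and put $H_1=H+\log2$. The positive constants $C_1,C_2,C_3$ below depend only on $L,H,\kappa$.

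If $r=0$, then $m_i=P(X_i\le0)$, and Assumption \ref{dep}(ii) gives $P(S\le0)\ge e^{-\kappa H_1}$.

Suppose $r>0$. Let $\varphi_i(s)=Ee^{-s\bar X_i}$ and $\Psi(s)=\sum_i\log\varphi_i(s)$. On $[0,\infty)$, $\Psi$ is continuous and convex, with $\Psi(0)=0$ and $\Psi\ge-H_1$. Since $\varphi_i(s/2)\ge m_i$ and $m_i\le1$,
\[
\varphi_i(s)\ge m_i^2+E(e^{-s\bar X_i/2}-m_i)^2\ge m_i^2\{1+q_i(e^{sr/2}-1)^2\}.
\]
Thus $\Psi(s)\ge-2H_1+\log\{1+\tau_0(e^{sr/2}-1)^2\}$. There is therefore $s_0>0$ with $\Psi(s_0)=1$ and $s_0r\le C_1$.

The variables $Y_i=e^{-s_0\bar X_i/2}/\varphi_i(s_0/2)$ have mean one and are bounded by $e^{C_1/2+H_1}$. They satisfy
\[
\sum_i\operatorname{Var}Y_i\le\prod_iEY_i^2=e^{\Psi(s_0)-2\Psi(s_0/2)}\le e^{1+2H_1}.
\]
A Taylor expansion around one gives $EY_i^{4\kappa^2}\le1+C_2\operatorname{Var}Y_i$. As $\Psi(s_0/2)\le1/2$,
\[
\Psi(2\kappa^2s_0)=4\kappa^2\Psi(s_0/2)+\sum_i\log EY_i^{4\kappa^2}\le C_3 .
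\]
Let $V=\exp(-\kappa s_0\sum_i\bar X_i)$. The two parts of Assumption \ref{dep} give $EV^2\le e^{C_3}$ and $EV\ge e^{\kappa}$. Since $X_i\le\bar X_i$, the Cauchy--Schwarz inequality yields
\[
P(S<0)\ge P(V>1)\ge(EV-1)^2/EV^2\ge e^{-C_3}.
\]
Neither bound depends on the portfolio, so $\pi>0$.

\medskip\noindent\textbf{(C)} The left inequality is (A) with $\kappa=1$. For the right one, keep the notation of (B). The bound found there for $r=0$ suffices, so let $r>0$.

We construct a law $Q_i$ for $\bar X_i$ that has nonpositive mean and relative entropy $-\log m_i$ with respect to the true law. There are three cases.
\begin{itemize}
\item If $E\bar X_i\le0$, then $m_i=1$, and we keep the true law.
\item If $\bar X_i\ge0$ almost surely, then $m_i=P(\bar X_i=0)$, and we condition on this event.
\item Otherwise $\varphi_i$ attains its minimum at some $s>0$, where its derivative vanishes. We use the density $e^{-s\bar X_i}/m_i$.
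\end{itemize}
The product $Q$ of the $Q_i$ has relative entropy at most $H_1$.

Let $E_i=\{\sum_{j\ne i}\bar X_j<r\}$. Lemma \ref{feige}, applied to the variables $1+\bar X_j/r$, gives $Q(E_i)\ge1/13$. By the data processing inequality, $H_1\ge-Q(E_i)\log P(E_i)-\log2$. Hence
\[
P(E_i)\ge a:=\exp\{-13(H+2\log2)\}.
\]
Let $Z$ count the indices $i$ for which both $X_i\le-r$ and $E_i$ occur. If $Z>0$, then $S<0$. With $q=\sum_iq_i\ge\tau_0$, independence gives $EZ\ge aq$ and $EZ^2\le q+q^2$. Therefore
\[
P(S<0)\ge\frac{(EZ)^2}{EZ^2}\ge\frac{a^2q}{1+q}\ge\frac{a^2\tau_0}{2}.
\]
So $\log(1/\pi)\le L+27H+54\log2\le27(L+H)+38$. Take the infimum over $\lambda$ and $L$. \qed

\subsection{Auxiliary Lemmas}

The first lemma adapts the proof of the centerpoint theorem of Rado (1946). It allows any dependence.

\begin{lem}\label{helly}
If $\pi>0$, there is $\lambda\in\R^K$ such that every portfolio, hedged or not, satisfies
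\[
P\Big\{\sum_iw_i(u_i-\beta_i'\lambda)\le0\Big\}\ge\eta:=\frac{\pi}{K+1}.
\]
\end{lem}
\begin{proof}
The case $K=0$ is immediate. Otherwise, let $q(w)=\min\{x:P(w'u\le x)\ge\eta\}$. We seek $\lambda$ in the span of the $\beta_i$ with $b(w)'\lambda\ge q(w)$ for all $w$.

Suppose the inequalities for $w^1,\dots,w^{K+1}$ are inconsistent. Farkas' lemma gives $c_j\ge0$ with $\sum_jc_jb(w^j)=0$ and $\sum_jc_jq(w^j)>0$. Choose $x_j<q(w^j)$ with $\sum_jc_jx_j>0$. The portfolio $\sum_jc_jw^j$ is hedged, and it fails to profit with probability at most $\sum_jP(u'w^j\le x_j)<\pi$. This is a contradiction.

By Helly's theorem, every finite subsystem is consistent. The inequalities for long and short positions in finitely many assets, chosen so that their loadings span all the $\beta_i$, define a compact set. Hence the full system is consistent.
\end{proof}

\begin{lem}\label{floor}
Let $\sum_{i\le n}h_L(X_i)\le H<\infty$ and $\tau_0=e^{-L-H}/2$. For $r\ge0$, write
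\[
\bar X_i=\max(X_i,-r),\qquad m_i=\inf_{s\ge0}Ee^{-s\bar X_i},\qquad q_i=P(X_i\le-r).
\]
There is $r\ge0$ such that $\prod_im_i\ge e^{-H}/2$ and either $r=0$ or $\sum_iq_i\ge\tau_0$.
\end{lem}
\begin{proof}
Take the smallest $r\ge0$ for which $\tau_i=P(X_i<-r)$ satisfies $\sum_i\tau_i\le\tau_0$. It exists by right continuity. If $r>0$, taking left limits gives $\sum_iq_i\ge\tau_0$. For $s\ge0$,
\[
Ee^{-s\bar X_i}\ge E\psi_L(sX_i)-e^L\tau_i\ge e^{-h_L(X_i)}(1-e^{L+H}\tau_i).
\]
Finally, $\prod_i(1-e^{L+H}\tau_i)\ge1-e^{L+H}\tau_0=1/2$.
\end{proof}

\begin{lem}[Feige, 2006, Theorem 1]\label{feige}
If $Y_1,\dots,Y_n$ are independent and nonnegative with $EY_j\le1$, then $P(\sum_jY_j<\sum_jEY_j+1)\ge1/13$.
\end{lem}

\section{Proof of Theorem \ref{ls}}

Let $\rho=2$ in case (i) and $\rho=\gamma$ otherwise. By Theorem \ref{main}(B) and scale invariance, we must determine when $\sum_ih_L(x_i+\xi)<\infty$ for some $L$. By \eqref{single}, this forces the $x_i$ to be bounded, as does each stated condition. So consider $|x|\le A$ for a fixed $A$. Constants below may depend on $A$ and the law of $\xi$.

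\emph{Sufficiency.} Choose $w_0>1$ such that $e^{w_0}P(\pm\xi>A+1)\ge1$ for both signs, and let $L\ge w_0$. Then $E\psi_L(w(x+\xi))\ge1$ for $|w|\ge w_0$, so only $|w|\le w_0$ matters. We claim that, on this range,
\begin{equation}\label{curv}
E\psi_L(w\xi)\ge1+c_L|w|^\rho,
\end{equation}
where $c_L>0$ for large $L$, and $c_L\to\infty$ in cases (ii) and (iii).

In case (i), the inequality $\psi_L(y)\ge1-y+\frac13\min(y^2,1)-|y|1\{y<-L\}$ gives \eqref{curv} with
\[
c_L=\tfrac13E\min(\xi^2,w_0^{-2})-E\xi^21\{|\xi|>L/w_0\}.
\]
In the other cases, use
\[
\psi_L(y)\ge1-y1\{|y|\le1\}-1\{|y|>1\}+e^L1\{y\le-L\}.
\]
Both $P(|w\xi|>1)$ and $|Ew\xi1\{|w\xi|\le1\}|$ are $O(|w|^\gamma)$. For the latter, integrate the tail bound if $\gamma<1$, do the same after using $E\xi=0$ if $\gamma>1$, and use symmetry if $\gamma=1$. Also $P(w\xi\le-L)\ge c_0(|w|/L)^\gamma$ for some $c_0>0$. So \eqref{curv} holds with $c_L=c_0e^LL^{-\gamma}-C$.

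Since $\log\psi_L$ is $1$-Lipschitz,
\[
h_L(x+\xi)\le\sup_{|w|\le w_0}\{|wx|-\log(1+c_L|w|^\rho)\}.
\]
For $\rho\le1$, the right side is zero when $L$ is large. This completes case (iii). For $\rho>1$ and a fixed large $L$, it gives
\begin{equation}\label{hup}
h_L(x+\xi)\le C|x|^{\rho/(\rho-1)}.
\end{equation}

\emph{Necessity for $\rho>1$.} For any $L$, $\psi_L(y)\le1-y+(e^L+1)\min(y^2,|y|)$. With $y=w(x+\xi)$ and $|w|\le1$, the last term has expectation at most $C_L|w|^\rho$. Hence
\[
h_L(x+\xi)\ge\sup_{|w|\le1}(wx-C_L|w|^\rho)\ge c_L'|x|^{\rho/(\rho-1)}
\]
for some $c_L'>0$. \qed

\section{Proof of Theorem \ref{size}}

\subsection{Main Argument}

Let $W_t^*=\inf_{f\in\R^K}W_t(Bf)$ for the true $B$, so that $\hat J\le\sum_tW_t^*$. Condition on $\F_t$ and take $\lambda$ from Lemma \ref{helly}. At $\theta=B(f_t+\lambda)$, the scores are
\[
X_i=\phi(z_{it})\{u_{it}-\beta(z_{it})'\lambda\}.
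\]
For any $v$ and any set $A$ of assets, the lemma applies to the weights $v'\phi(z_{it})1\{i\in A\}$. It gives $P(\sum_Av'X_i\le0\mid\F_t)\ge\eta$.

By Lemma \ref{tail}, $D_t=4W_t^*/M-9p\ell$ satisfies $P(D_t>x\mid\F_t)\le e^{-x}$ for $x\ge0$. Hence $E(e^{D_t/2}\mid\F_t)\le2$. As $D_1,\dots,D_{t-1}$ are $\F_t$-measurable, $E\exp(\sum_tD_t/2)\le2^T$. With probability at least $1-\delta$, therefore,
\[
\hat J\le\frac M4\Big(9pT\ell+2T\log2+2\log\frac1\delta\Big)\le c .
\]
For the second claim, note that $1-\psi_L(x)\ge x-e^Lx^2/2$ for all $x$. Summing over assets and maximizing over $v$ gives $W_t\ge R_t/(2e^L)$. Thus $\hat J_{LS}\le2(M+1)\hat J$. \qed

\subsection{Auxiliary Lemmas}

The constants $\eta,\ell,M,L$ are those of Section 4.

\begin{lem}\label{tail}
Let $X_1,\dots,X_N\in\R^p$, with $X_i$ a function of $u_i$, and let Assumption \ref{dep}(i) hold. Suppose $P(\sum_{i\in A}v'X_i\le0)\ge\eta$ for all $v$ and $A$. Then $W=\sup_v\sum_i\{1-\psi_L(v'X_i)\}$ satisfies
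\[
P(W>x)\le\exp(9p\ell-4x/M),\qquad x\ge0 .
\]
\end{lem}
\begin{proof}
The bound is trivial for $x<\ell$, so let $x\ge\ell$. For $d\ge0$, let $E_d$ be the event that, for some $v$, the set $D=\{i:v'X_i<-L\}$ has $d$ elements and
\[
\sum_{i\notin D}(1-e^{-v'X_i})>x+Md .
\]
Then $\{W>x\}=\bigcup_dE_d$. Fix $d$ and put $k=\lfloor(x+Md)/\ell\rfloor\ge1$. Since $k\ge Md/(2\ell)$, we have $d\le\eta k/16$.

Assign each asset to one of $k$ blocks, uniformly and independently of the other assignments and of the data. Let $S_j$ be the sum of the $X_i$ in block $j$. Let $G$ be the event that, for some $v$, at most $\eta k/8$ blocks have $v'S_j\le0$. We bound $P(G)$ in two ways.

First, fix data in $E_d$ and a corresponding $v$. Let $Y_j$ be the sum of $v'X_i$ over the members of block $j$ outside $D$. Under the random assignment,
\[
P(Y_j\le0)\le Ee^{-Y_j}=\prod_{i\notin D}\Big(1+\frac{e^{-v'X_i}-1}{k}\Big)\le e^{-(x+Md)/k}\le\frac{\eta}{32}.
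\]
With probability at least $1/2$, at most $\eta k/16$ of the $Y_j$ are nonpositive. At most $d$ blocks meet $D$. Hence $P(G)\ge P(E_d)/2$.

Second, fix the assignment and apply Lemma \ref{cover} to the average of the laws of $S_1,\dots,S_k$. For a set $C$ in the resulting family, let $N_C=\#\{j:S_j\notin C\}$. Assumption \ref{dep}(i) gives
\[
E2^{-N_C/\kappa}\le\prod_j\{1-\tfrac12P(S_j\notin C)\}^{1/\kappa}\le e^{-\eta k/(4\kappa)}.
\]
By Markov's inequality, $P(N_C\le\eta k/8)\le e^{-\eta k/(8\kappa)}$. On $G$, some $C$ has $N_C\le\eta k/8$. Hence $P(G)\le\exp\{8p\ell-\eta k/(8\kappa)\}$.

Combining the two bounds with $k\ge(x+Md)/\ell-1$ yields
\[
P(E_d)\le2\exp(8p\ell+1/8-4x/M-4d).
\]
Summing over $d$ proves the lemma.
\end{proof}

The next lemma is a version of the halfspace container lemma of Braverman, Kol, Moran and Saxena (2021). We prove it in order to have explicit constants. Write $H_v=\{x\in\R^p:v'x>0\}$.

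\begin{lem}\label{cover}
Let $\mu$ be a probability measure on $\R^p$ with $\mu(H_v)\le1-\eta$ for all $v$. There are at most $e^{8p\ell}$ sets, each of measure at most $1-\eta/2$, such that every $H_v$ lies in one of them.
\end{lem}
\begin{proof}
Any $m$ linear forms on $\R^p$ take at most $\sum_{j\le p}2^j\binom mj\le(2m+1)^p$ sign patterns in $\{-,0,+\}^m$. So the sets $H_a\setminus H_b$ have at most $\Pi=(4n+1)^{2p}$ traces on $2n$ points.

The net theorem (Blumer et al., 1989) states that an i.i.d.\ sample of size $n\ge8/\epsilon$ misses some such set of measure above $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon n/2}$. This is below one for $\epsilon=\eta/(2p)$ and $n=\lceil e^{3\ell}\rceil$. Choose a sample that misses none and add the coordinate vectors. The resulting set $\Gamma$ has size $m$ with $2m+1\le e^{4\ell}$.

Choose one representative vector for each realized pattern $(\operatorname{sign}g'v)_{g\in\Gamma}$. Given $v\ne0$, let $v_1$ represent its pattern, and subtract $tv_1$ from $v$, where
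\[
t=\min\{g'v/g'v_1:\ g\in\Gamma,\ g'v\ne0\}>0 .
\]
No sign is reversed, old zeros are kept, and at least one new zero appears. Repeat with the remainder. The span of the vanishing $g$'s grows at each step, so the remainder is zero after at most $p$ steps. Thus $v$ is a positive combination of at most $p$ representatives $v_j$, and $g'v_j>0$ implies $g'v>0$ for $g\in\Gamma$.

The set $C=\bigcup_jH_{v_j}$ contains $H_v$. Each $H_{v_j}\setminus H_v$ misses $\Gamma$, so
\[
\mu(C)\le1-\eta+p\epsilon=1-\eta/2 .
\]
To count these sets, record the first pattern. At each step, record elements of $\Gamma$ that extend a basis of the span of the vanishing $g$'s, marking where each step begins. The list has at most $p$ entries and determines all later patterns. There are thus at most $(2m+1)^p(2m+1)^p\le e^{8p\ell}$ sets $C$.
\end{proof}

\section{Proof of Theorem \ref{power}}

\textbf{(A)} Condition on $\F_t$ and consider one group, with returns $y_1,\dots,y_n$. For $\theta\in\R$, let
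\[
W^\pm(\theta)=\sup_{\pm v\ge0}\sum_i\{1-\psi_L(v(y_i-\theta))\},\qquad
G^\pm(\theta)=\sup_{\pm w\ge0}\{1-E\psi_{2L}(w(y_1-\theta))\}.
\]
Put $W=\max(W^+,W^-)$ and $G=\max(G^+,G^-)$. Then $h_{2L}(y_1-\theta)=-\log\{1-G(\theta)\}$. The statistic $W_t$ is the sum of the group statistics $W$, each evaluated at its own coordinate.

Suppose $nG^+(\theta)>a>0$. There is $w\ge0$ such that $Z_i=\psi_L(w(y_i-\theta)/2)$ satisfies $1-EZ_i^2>a/n$. Let
\[
\mu=E(1-Z_i)=\tfrac12\{1-EZ_i^2+E(1-Z_i)^2\}.
\]
Then $n\mu>a/2$ and $E(1-Z_i)^2\le2\mu$. Since $Z_i-1\le M$, $M\ge8$, and $e^x\le1+x+x^2$ for $x\le1$, we have $Ee^{(Z_i-1)/M}\le e^{-3\mu/(4M)}$. Markov's inequality gives
\[
P\{W^+(\theta)\le a/4\}\le P\Big\{\sum_i(1-Z_i)\le n\mu/2\Big\}\le e^{-n\mu/(4M)}\le e^{-a/(8M)}.
\]
The function $W^+$ is nonincreasing, so the events on the left are nested in $\theta$. The same bound therefore holds for their union over all $\theta$ with $nG^+(\theta)>a$. The other sign is treated in the same way.

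Call an integer $j\ge1$ bad if some $\theta$ has $nG(\theta)>8Mj$ and $W(\theta)\le2Mj$. This has probability at most $2e^{-j}$. Let $j^*$ be the largest bad integer, or zero if there is none. It is finite almost surely, and
\[
Ee^{j^*/2}\le1+2\sum_{j\ge1}e^{-j/2}<e^{3/2}.
\]
If $nG(\theta)>8M(j^*+1)$, the largest $j$ with $8Mj<nG(\theta)$ is not bad. Hence, in all cases,
\begin{equation}\label{GW}
nG(\theta)\le4W(\theta)+8M(j^*+1)\quad\text{for every }\theta .
\end{equation}
By independence across groups and iterated conditioning over dates, the $pT$ variables $j^*$ sum to at most $3pT+2\log(1/\delta)$ with probability at least $1-\delta$.

Suppose this event occurs and $\hat J\le c$. Choose $\Theta$ of rank at most $K$ with $\sum_tW_t(\theta_t)\le c+1$, and write $\theta_t=\tilde B\lambda_t$. Summing \eqref{GW} over groups and dates gives
\[
\sum nG\le4(c+1)+16M\{2pT+\log(1/\delta)\}\le21c .
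\]
Every group has $n\ge42c$, so $G\le1/2$ and $h_{2L}\le2G$ in every group. Therefore
\[
\sum_t\sum_ih_{2L}\big(y_{it}-\phi(z_{it})'\tilde B\lambda_t\big)\le42c,
\]
where each $h_{2L}$ is computed under the law given $\F_t$, with $\tilde B\lambda_t$ held fixed. Theorem \ref{main}(C), applied at each date, yields
\[
\sum_t\log\{1/\pi_t(\tilde B)\}\le27(2LT+42c)+38T\le1200c .
\]

\medskip\noindent\textbf{(B)} Let $b=N^{1/\rho}$ and fix $A>0$. Every $\Theta$ of rank at most $K$ has a column with
\[
\|\theta_t-\theta_t^0\|\ge\sigma_{K+1}(\Theta^0)/\sqrt T\ge Ab/N
\]
for large $N$. Since $W_t\ge0$, it suffices to bound each $W_t(\theta)$ from below on $\|\theta-\theta_t^0\|\ge Ab/N$.

Drop $t$, write $\phi_i=\phi(z_i)$, and let $C$ bound $\|\phi_i\|$. Let $d$ be the unit vector along $\theta^0-\theta$ and take $v=d/b$. Then
\[
v'X_i(\theta)\ge(d'\phi_i)\varepsilon_i/b+A(d'\phi_i)^2/N .
\]
The function $1-\psi_L(x)$ is nondecreasing, and is bounded below by both $-M$ and $x-e^Lx^2/2$. With $I=\{i:|\varepsilon_i|\le b\}$, it follows that
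\[
W(\theta)\ge\frac AN\sum_I(d'\phi_i)^2-\frac{\|\sum_I\phi_i\varepsilon_i\|}{b}-\frac{e^LC^2\sum_I\varepsilon_i^2}{b^2}-M|I^c|-\frac{e^LA^2C^4}{N}.
\]
The tail conditions give
\[
NP(|\varepsilon|>b)=O(1),\quad NE\varepsilon^21\{|\varepsilon|\le b\}=O(b^2),\quad NE|\varepsilon|1\{|\varepsilon|>b\}=O(b).
\]
Together with $E\phi_i\varepsilon_i=0$, these show that the second, third and fourth terms are $O_p(1)$. None of them depends on $A$ or $\theta$. The last term tends to zero. By the law of large numbers, there is $c_0>0$ such that the first term is at least $c_0A$ for all $d$, with probability tending to one. Since $A$ is arbitrary, $\hat J\to\infty$ in probability. \qed

\end{document}
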